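# Optimal Privacy Leakage Frequency of Relay Optimization, from Circular to Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy leakage frequency (PLF) of a decentralized algorithm is the largest number of times that any agent is activated. It was proposed as a quantity to be reduced in order to save privacy budget. We ask how far it can be reduced, and whether the answer depends on the network. For smooth strongly convex problems in fixed dimension $q$, we determine up to logarithmic factors the minimax error of relay protocols with a given PLF and a given zero-concentrated privacy budget. The result covers every ring of cliques, a family that runs from the circular graph to the complete graph. The lower bound allows arbitrary messages, private memory and adaptive routes. It is matched by an algorithm that releases gradients at several resolutions along a random route. Below an explicit threshold, reducing the PLF raises the necessary budget polynomially. The threshold is $\lceil q/2\rceil$ on the circular graph, while a single activation per agent suffices on a large complete graph.

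## I. Introduction

In relay optimization one message, the baton, travels through a network and is updated by each agent that receives it [1], [2]. An eavesdropper can use the baton to infer local data, so agents perturb their updates to obtain differential privacy.

Wang, Guo, Yang and Shi [3] introduced the PLF to guide the design of such methods. When the budgets of the individual activations are fixed, a smaller PLF gives a smaller total budget. They report the same order of PLF for their relay algorithm on complete and circular graphs, and they close by asking about the optimal PLF. However, an agent that speaks less often may have to reveal more each time. To find the real cost of a small PLF, one must fix the accuracy and optimize over all messages and routes.

Earlier work mostly counts rounds or bits. Optimal private rates with ample interaction are established in [4], [5], and [5] leaves open a round lower bound for private algorithms. The lower bounds of [6] restrict the oracle. Those of [7] allow arbitrary messages but cover one round, and those of [8] concern bits. Round separations under local privacy are known for pointer chasing [9]. The closest tight result is [10], which treats one-shot, non-private optimization with short messages. None of these determines the effect of the PLF, since $n$ agents with PLF $K$ can use $nK$ adaptive rounds.

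In this paper we determine that effect on all rings of cliques (Theorem 1). The answer has three features.

- At fixed accuracy, a PLF below the threshold forces a polynomially larger budget.
- On the circular graph, no route improves on going around $K$ times.
- On the complete graph, each pass in random order gains a factor $\sqrt n$, where a pass around the circular graph gains only $n^{1/q}$. Cliques of size $n^{1/K}$ already give the full benefit.

We borrow multi-resolution gradients and bump perturbations from [10], and the idea of nested pointers from [9], [11]. Random order is also known to save passes in streaming selection [12]. The new ingredients are a schedule that changes the resolution within a pass, and a lower bound that charges progress to individual agents and to cuts of the graph.

*Organization:* Section II gives the model and the main theorem. Sections III and IV present the algorithm and bound its error. Section V proves its privacy and the lower bound. Section VI compares topologies, and Section VII concludes. Technical proofs are in the appendices.

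*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball of $\mathbb R^q$. TV, KL and $D_\alpha$ denote total variation distance, Kullback–Leibler divergence and Rényi divergence. Positive constants $c,C$ depend only on $q$ and $K$ and may change between occurrences.

## II. Problem Formulation

### A. Optimization model

Agent $i\in\{1,\dots,n\}$ holds a dataset $\mathcal D_i$ of $m$ records. We identify a record with its loss $z:\mathbb R^q\to\mathbb R$. The agents seek the minimizer $x^*$ of
$$
F(x)=f(x)+\tfrac12\|x\|^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{z\in\mathcal D_i}z .
$$

**Assumption 1.** Every record is convex and differentiable, and its gradient is $1$-Lipschitz with norm at most $1$.

Thus $x^*\in\mathbb B$ and $\|x-x^*\|\le\|\nabla F(x)\|$ for all $x$.

The network $\mathcal G_{b,w}$ has $n=bw$ agents, arranged in a ring of $b$ *groups* of size $w$. Distinct agents are adjacent if their groups are equal or consecutive. The case $w=1$ is the circular graph, and $b=1$ is the complete graph.

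### B. Threat model

A *relay protocol* starts from public randomness $\Pi_0$. After $t$ activations, the transcript $\Pi_t$ determines whether to stop and, if not, which agent is activated next. Consecutive agents must be adjacent. The activated agent appends an arbitrary function of the transcript, its dataset and its private random seed. The seeds are independent and persist between activations. The output $\hat x$ is a function of the final transcript $\Pi$, all of which the adversary sees.

As in the algorithm of [3], every holder of the baton counts as activated. If forwarding without activation is free, then every connected graph behaves like the complete graph.

### C. Differential privacy

We use zero-concentrated differential privacy (zCDP), in which [3] also does its accounting. A protocol is *$\rho$-zCDP* if its transcript laws satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$ whenever the inputs differ in one record.

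**Proposition 1** ([13]). Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition. For inputs differing in $k$ records, the defining inequality holds with $k^2\rho$ in place of $\rho$.

Throughout, put
$$
N=m\sqrt\rho,\qquad \phi=\frac1{N\sqrt n},\qquad \mathsf L=\ln(nN).
$$
We need the standard product structure of transcripts [14].

**Lemma 1.** For a $\rho$-zCDP protocol, the density of $\Pi_t$ relative to its law on a fixed reference input has the form $\prod_iL_{i,t}(\Pi_t,\mathcal D_i)$. Factor $i$ changes only when agent $i$ is activated. Moreover:

1. If the agents are split into parts with independent random data, the parts remain independent given $\Pi_t$. The posterior of a part is its prior reweighted by its own factors.
2. If two inputs differ at $g$ agents, their transcript laws satisfy $\mathrm{KL}\le gN^2$. If $g=1$, they also satisfy $D_2\le2N^2$.

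*Proof.* Proposition 1 gives mutual absolute continuity of all transcript laws, and part 2 for $g=1$. By induction on $t$, the seeds stay conditionally independent, and the law of a message given the earlier transcript depends only on the sender's dataset. The chain rule gives the product form, and part 1 follows from Bayes' rule. Finally,
$$
\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})=\sum_i\mathbb E_{\mathcal D}\ln\frac{L_i(\Pi,\mathcal D_i)}{L_i(\Pi,\mathcal D'_i)},
$$
and term $i$ is the divergence caused by changing agent $i$ alone. ∎

### D. PLF and the minimax error

Let $\mathcal R$ be the infimum of $\sup_{\mathcal D}(\mathbb E\|\hat x-x^*\|^2)^{1/2}$ over all $\rho$-zCDP relay protocols on $\mathcal G_{b,w}$ that activate each agent at most $K$ times. Define
$$
\Psi=\phi+\phi^{2wK/q}+\frac{\big(N^{2/q}\sqrt n\big)^{-K}}{\sqrt{\min\{w^K,n\}}}. \tag{1}
$$

**Theorem 1.** Fix $q\ge3$ and $K\ge1$. There is a constant $C$ such that, whenever $n=bw\ge C$, $\rho\le1$ and $N\ge C\mathsf L^{3q}$,
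$$
\Psi/C\;\le\;\mathcal R\;\le\;C\,\mathsf L^{C}\,\Psi .
$$

The first term of (1) is the usual cost of privacy, which no amount of interaction removes. The second arises because the baton can circle the ring only about $wK$ times. The third arises because some agents must speak before the solution has been located. Theorem 1 follows from Theorems 2–4, and its hypotheses are assumed from now on.

## III. MR-RELAY

### A. Algorithm construction

The algorithm is called the multi-resolution relay (MR-RELAY). Let $\lambda_j=2^{-j}$ for $0\le j\le j_{\max}=\lceil\log_2(1/\phi)\rceil$. Subdivide $[-2,2)^q$ dyadically, and let $Q_j(x)$ be the cube of generation $j$ that contains $x$.

For a cube $Q$, let $\Delta_i(Q)$ be the value of $\nabla f_i$ at its center minus the value at the center of its parent. For the root cube nothing is subtracted. Let $\bar\Delta(Q)$ be the average over all agents. Assumption 1 and telescoping give, for $x\in\mathbb B$,
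$$
\|\Delta_i(Q_j(x))\|\le C\lambda_j,\qquad \Big\|\nabla f(x)-\sum_{j=0}^{j_{\max}}\bar\Delta(Q_j(x))\Big\|\le C\phi. \tag{2}
$$

Agents release these coefficients only near a search set, whose diameter is controlled by a deterministic schedule $r_t$. Let $\Lambda=C_1\mathsf L^3$, where $C_1\ge2$ is fixed in Lemma 2, and let
$$
\omega(d)=\sqrt{\frac{w+1-d}{nd}}\le 1,\qquad 1\le d\le w .
$$
Set $r_1=2$ and $h_0=1$. For $t\ge1$ define
$$
\begin{aligned}
h_t&=N^{-2/q}r_t,\\
e_t&=\max\Big\{\phi,\ b^{-1/q}h_t,\ \max_{1\le d\le\min\{w,t+1\}}\omega(d)\,h_{t+1-d}\Big\},\\
r_{t+1}&=\Lambda e_t .
\end{aligned}\tag{3}
$$
The noise levels are
$$
\sigma_{t,j}=\varsigma\lambda_j\Big(\frac1N+\big(h_t/\lambda_j\big)^{q/2}\Big),\qquad \varsigma=C_2\sqrt{\mathsf L}, \tag{4}
$$
where $C_2$ is fixed in Theorem 3 and does not depend on $C_1$.

### B. Implementation via relay communication

Each group publicly draws an independent uniform ordering of its members. A *lap* visits one member of each group in ring order. Lap $t$ uses the members whose rank is congruent to $t$ modulo $w$. Hence $wK$ laps form a valid route with PLF $K$.

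After lap $t$, generation $j$ is estimated from the last $d(t,j)$ laps. The window is chosen as follows.

- (a) If $\lambda_j<b^{-1/q}h_t$, then $d(t,j)=0$.
- (b) If $b^{-1/q}h_t\le\lambda_j<h_t$, then $d(t,j)=1$.
- (c) If $\lambda_j\ge h_t$, then $d(t,j)$ is the largest $d\le\min\{t,w\}$ such that $h_{t-d+1},\dots,h_t\le\lambda_j$.

> **Algorithm 1 (MR-RELAY).** Set $X_0=\mathbb B$. For $t=1,\dots,wK$:
>
> 1. Each agent $i$ of lap $t$ appends $\Delta_i(Q)+\mathcal N(0,\sigma_{t,j}^2I)$, for every $j\le j_{\max}$ and every cube $Q$ of generation $j$ that meets $X_{t-1}$.
> 2. Let $\hat\Delta_t(Q)$ be the mean of the values released for $Q$ in the last $d(t,j)$ laps, or $0$ if $d(t,j)=0$. Put $\hat g_t(x)=\sum_j\hat\Delta_t(Q_j(x))$.
> 3. Set $X_t=\{x\in X_{t-1}:\|x+\hat g_t(x)\|\le r_{t+1}/4\}$. If $X_t$ is empty or has diameter greater than $r_{t+1}$, stop and output $0$.
>
> Output a point of $X_{wK}$.

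The sets $X_t$ are nested, so every value needed in step 2 has been released.

### C. Discussion

Coarse coefficients are large, so they are averaged over as many agents as possible. Their sampling error vanishes once the window covers $w$ laps. Fine coefficients are small, so a few recent agents estimate them well enough. The random route makes those agents representative of the whole network. Late agents can therefore correct the discretization bias of early agents without reactivating them.

## IV. Convergence Analysis

**Lemma 2.** If $C_1$ is large enough, then with probability at least $1-\phi^2$, every executed lap $t$ satisfies $\|\hat g_t(x)-\nabla f(x)\|\le r_{t+1}/4$ for all $x\in X_{t-1}$.

*Proof.* See Appendix A. ∎

**Lemma 3.** The schedule (3) satisfies $r_{wK+1}\le C\mathsf L^C\Psi$.

*Proof.* See Appendix B. ∎

**Theorem 2.** MR-RELAY satisfies $(\mathbb E\|\hat x-x^*\|^2)^{1/2}\le C\mathsf L^C\Psi$.

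*Proof.* On the event of Lemma 2, induction shows that $x^*\in X_t$. Every $x\in X_t$ has $\|\nabla F(x)\|\le r_{t+1}/2$, and so lies within $r_{t+1}/2$ of $x^*$. Thus the algorithm does not stop early, and its error is at most $r_{wK+1}/2$. Outside that event the error is at most $2$, which adds at most $4\phi^2$ to the mean square error. Now apply Lemma 3. ∎

## V. Privacy Analysis

### A. Privacy of MR-RELAY

**Theorem 3.** If $C_2$ is large enough, MR-RELAY is $\rho$-zCDP.

*Proof.* Whenever lap $t$ is executed, $X_{t-1}$ has diameter at most $r_t$. It therefore meets at most $C(1+(r_t/\lambda_j)^q)$ cubes of generation $j$. Replacing one record changes each coefficient by at most $C\lambda_j/m$. The release for this generation thus has sensitivity at most
$$
\frac{C\lambda_j}{m}\Big(1+(r_t/\lambda_j)^{q/2}\Big)=\frac{C\sqrt\rho\,\sigma_{t,j}}{\varsigma}.
$$
An agent makes at most $K(j_{\max}+1)\le C\mathsf L$ such releases, and the messages of other agents are post-processing. Proposition 1 bounds the total budget by $C\rho/C_2^2$. ∎

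### B. Hard instances

A *design* has levels $\ell=0,\dots,s$, where $s\le qK$. Level $\ell$ has a family of disjoint *teams* of $g_\ell$ agents each, and a positive integer $a_\ell$ not exceeding the number of teams. Levels $1,\dots,s$ use the same teams, of size $g$. Each of these is contained in, or disjoint from, each team of level $0$.

A *turn* of a team is a maximal run of consecutive activations of its members. We require that each team of levels $1,\dots,s$ can have at most $qK+1$ turns.

Level $\ell$ carries a grid of cubes of side $H_\ell$ with an independent uniform shift, where
$$
H_0=\frac1{2\sqrt q},\qquad H_{\ell+1}=c_0H_\ell\,\frac{g_\ell\sqrt{a_\ell}}{n}\,(gN^2)^{-1/q},\qquad c_0\le\tfrac12 . \tag{5}
$$
For each cube $v$ of this level, each of its teams $I$ receives an independent *share* $S_I(v)$, uniform on $[0,1]^q$. Starting from $x_0=0$, let $v_\ell$ be the level-$\ell$ cube that contains $x_\ell$, and put
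$$
x_{\ell+1}=x_\ell+\kappa H_\ell\,\frac{g_\ell}{n}\sum_IS_I(v_\ell). \tag{6}
$$

**Lemma 4.** For a sufficiently small constant $\kappa$, independent of $c_0$, there are datasets satisfying Assumption 1 such that $x^*=x_{s+1}$ with probability at least $3/4$. Each agent's dataset depends only on the shifts and on the shares of its own teams.

*Proof.* See Appendix C. ∎

Fix any $\rho$-zCDP protocol with PLF at most $K$, and run it on these datasets. Let $Z_{<\ell}$ consist of all the shifts and all shares of levels below $\ell$. For a team $I$ and a cube $v$ of level $\ell$, let $P_{I,v,t}$ be the law of $S_I(v)$ given $(\Pi_t,Z_{<\ell})$. For a constant $\eta\le1/4$, we use three notions.

- Team $I$ *announces* $v$ at the end of its first turn after which $P_{I,v,t}$ is at TV distance more than $\eta$ from uniform.
- Team $I$ becomes *exposed at level $\ell$* at the end of its first turn at which either it announces $v_\ell$, or the density of $P_{I,v_\ell,t}$ at the true share exceeds $2$. It stays exposed afterwards.
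- Team $I$ is *early at level $\ell+1$* if it becomes exposed at that level while at least $a_\ell$ level-$\ell$ teams disjoint from $I$ are unexposed at level $\ell$.

We track a set $U$ of $u$ teams of levels $1,\dots,s$. Either $U$ consists of all these teams, or the teams are single agents and $U$ consists of the first $u$ distinct agents activated. If fewer than $u$ agents are ever activated, $U$ is completed by a fixed rule.

**Lemma 5.** For every constant $p>0$, the constants $\eta$ and $c_0$ can be chosen so that the following hold.

1. At each level $1,\dots,s$, the expected number of early teams in $U$ is at most $pu$.
2. Suppose that, with probability at least $3/4$, at least $a_s$ teams are never exposed at level $s$. Then
$$
\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\ge c\,(gN^2)^{-s/q}\prod_{\ell=0}^s\frac{g_\ell\sqrt{a_\ell}}{n}. \tag{7}
$$

*Proof.* See Appendix D. ∎

### C. A lower bound for every private relay

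**Theorem 4.** $\mathcal R\ge c\Psi$.

*Proof.* It suffices to bound the error on random inputs, one term at a time.

*Step 1: the term $\phi$.* Let $k=\lfloor\rho^{-1/2}\rfloor$, so that $1\le k\le m$. Fix a unit vector $\theta$ and draw independent uniform signs $\xi_i$. Give agent $i$ exactly $k$ records $\xi_i\langle\theta,x\rangle$, and let its other records be zero. Then $x^*=-\frac{k}{nm}\theta\sum_i\xi_i$.

Flipping $\xi_i$ changes the transcript law by KL divergence at most $k^2\rho\le1$. By Pinsker's inequality, every guess of $\xi_i$ errs with probability at least $1/8$. Hence $\mathbb E\operatorname{Var}(\xi_i\mid\Pi)\ge1/4$. The signs are independent given $\Pi$, so the root mean square error is at least $k/(2m\sqrt n)\ge\phi/4$.

*Step 2: the term $N^{-2K/q}n^{-(K+1)/2}$.* Take $s=K$, and let the teams at every level be the single agents. Let $U$ contain all $u=n$ agents, and set $a_\ell=a=\lfloor u/(2K+2)\rfloor$.

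Let $E_\ell$ be the number of agents of $U$ that are early at level $\ell$. Let $U_\ell$ be the set of agents of $U$ that are not exposed at level $\ell$ during their first $\ell$ activations. Then $U_0=U$, and we claim that
$$
|U_{\ell+1}|\ge|U_\ell|-a-E_{\ell+1}. \tag{8}
$$
Order $U_\ell$ by the time of the $(\ell+1)$th activation, taken as infinite if there is none, and set aside the last $a$ agents. Suppose that another agent of $U_\ell$ is exposed at level $\ell+1$ during its first $\ell+1$ activations. At that time, each agent set aside has been activated at most $\ell$ times, so it is unexposed at level $\ell$. The exposed agent is therefore early, which proves (8).

With $p=1/(8K)$, Lemma 5 and Markov's inequality give $\sum_\ell E_\ell\le u/2$ with probability at least $3/4$. In that case $|U_K|\ge u/2-Ka\ge a$. Since the PLF is at most $K$, the agents of $U_K$ are never exposed at level $K$. Now (7) gives the stated term.

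*Step 3: the term $N^{-2K/q}(nw)^{-K/2}$.* If $b<8(K+1)$, then $w\ge cn$ and Step 2 suffices. Otherwise put $u=\lfloor b/4\rfloor$.

At level $0$ use two teams, with $a_0=1$. Each is an arc of $u$ groups, and they are separated on both sides by at least $u$ groups. Thus $g_0\ge n/8$. At levels $1,\dots,K$ use single agents, with $a_\ell=a=\lfloor u/(2K+2)\rfloor$. Let $U$ be the first $u$ distinct agents activated.

When an agent of $U$ is first activated, the visited set is connected and has at most $u$ agents. It therefore misses one of the level-$0$ teams, which is then unexposed. So exposure at level $1$ during this activation would be early, and $|U_1|\ge u-E_1$. Inequality (8) holds for $\ell\ge1$. As in Step 2, $|U_K|\ge a$ with probability at least $3/4$. Now (7) gives $cN^{-2K/q}(\sqrt b/n)^K$, and $\sqrt b/n=(nw)^{-1/2}$.

*Step 4: the term $\phi^{2wK/q}$.* We may assume $w<q/2$, since otherwise Step 1 suffices. Put $s=wK$ and $B=2s+3$.

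At every level use the same $B$ teams, with $a_\ell=1$. Each is an arc of $\lfloor b/B\rfloor-1$ groups, so $g\ge cn$. Between each two consecutive teams, leave at least one group outside all teams and designate one such group as a *separator*. Every turn of a team except its first is preceded by an activation in one of two neighboring groups. So a team has at most $2wK+1\le qK+1$ turns. With $U$ the set of all teams and $p=1/(4sB)$, no team is early with probability at least $3/4$.

Suppose that no team is early and that all teams become exposed at level $s$. Let $t_\ell$ be the time of the $(B-1)$th exposure at level $\ell$, and let $t_{-1}=0$. An exposure at level $\ell+1$ at or before time $t_\ell$ would be early. Hence $t_0<\dots<t_s<\infty$, and each interval $(t_{\ell-1},t_\ell]$ contains activations from at least $B-1$ teams.

In each of these intervals the baton must visit at least $B-2$ separators. The separators allow only $BwK=Bs$ activations in total. Thus $(s+1)(B-2)\le Bs$, which contradicts $B=2s+3$. So some team is never exposed at level $s$, and (7) gives $c(nN^2)^{-wK/q}=c\,\phi^{2wK/q}$. ∎

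## VI. Communication and Privacy Budget

Theorem 1 can be solved for the budget or for the PLF. For the latter, let $N=n^\nu$ with $\nu>0$ fixed. Define the *optimal PLF* $K^*$ as the least $K$ for which $\mathcal R\le\phi\,n^{o(1)}$ as $n\to\infty$.

**Example 1 (Complete graph).** Here $\Psi$ has the order of $\phi+N^{-2K/q}n^{-(K+1)/2}$. If $n\ge N^2$, one activation per agent is as good as any number of activations, up to logarithmic factors.

**Example 2 (Circular graph).** Here $\Psi$ has the order of $\phi^{\min\{1,2K/q\}}$, so adding agents does not reduce $K^*$. Since $K$ laps can simulate $K$ rounds in which all agents publish simultaneously, this lower bound also covers synchronous algorithms.

Table I includes rings of fixed width $w$ as well. The budgets are stated up to logarithmic factors, within the range of Theorem 1.

**Table I. Least budget for error $\alpha$ at PLF $K$, and optimal PLF**

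| Graph | Least value of $m^2\rho$ | $K^*$ |
|---|---|---|
| Complete | $\max\{n^{-1}\alpha^{-2},\ (\alpha n^{(K+1)/2})^{-q/K}\}$ | $\left\lceil\frac{2q\nu}{q+4\nu}\right\rceil$ |
| Fixed width $w$ | $\max\{n^{-1}\alpha^{-\max\{2,\,q/(wK)\}},\ (\alpha n^{K/2})^{-q/K}\}$ | $\left\lceil\max\left\{\frac q{2w},\frac{q(2\nu+1)}{q+4\nu}\right\}\right\rceil$ |
| Circular | $n^{-1}\alpha^{-\max\{2,\,q/K\}}$ | $\lceil q/2\rceil$ |

For instance, let $q=20$ and $N=\sqrt n$. The optimal PLF is $10$ on the circular graph, $2$ at width $5$, and $1$ on the complete graph. On the circular graph, lowering the PLF from $10$ to $5$ multiplies the budget needed for error $\alpha$ by about $\alpha^{-2}$.

## VII. Conclusion

We have determined, up to logarithmic factors, how accuracy, privacy budget and PLF constrain one another on rings of cliques. The PLF can be reduced at essentially no cost down to a threshold that depends on the network, and further reduction has a polynomial cost.

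The results are information-theoretic. The constants depend on $q$ and $K$, the condition number is fixed, and the messages of MR-RELAY have length exponential in $q$. The lower bounds are proved for zCDP. Their extension to all $(\epsilon,\delta)$-private protocols, and a matching formula for arbitrary graphs, remain open.

## Appendix A: Proof of Lemma 2

Draw the noise in advance for every lap, agent and cube, whether or not it is released. The windows and noise levels are deterministic. This defines $\hat\Delta_t(Q)$ for all $t$ and $Q$ without reference to the search sets.

Fix $t$ and a cube $Q$ of generation $j$. Write $\lambda=\lambda_j$ and $d=d(t,j)$. In case (a), the error is $\|\bar\Delta(Q)\|\le C\lambda\le Ce_t$.

Now let $d\ge1$. The window contains an independent uniform $d$-subset of each group. By [15, Theorem 4], the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Apply this to the subset or to its complement. Each coordinate of a group's centered sum is then sub-Gaussian with variance proxy
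$$
C\lambda^2\min\{d,w-d\}\le 2C\lambda^2d(w-d)/w .
$$
Consequently, each coordinate of $\hat\Delta_t(Q)-\bar\Delta(Q)$ is centered and sub-Gaussian with scale at most $C\varsigma(T_1+T_2+T_3)$, where
$$
T_1=\lambda\sqrt{\frac{w-d}{nd}},\qquad T_2=\frac{\lambda}{N\sqrt{db}},\qquad T_3=\frac{\lambda}{d\sqrt b}\Big(\sum_{k=1}^d\big(h_{t+1-k}/\lambda\big)^q\Big)^{1/2}.
$$

In case (b), we have $T_1,T_2\le\lambda/\sqrt b\le T_3$ and
$$
T_3=\lambda\big(b^{-1/q}h_t/\lambda\big)^{q/2}\le b^{-1/q}h_t\le e_t .
$$

In case (c), $T_1=0$ if $d=w$. If $d<w$, then $\lambda\le h_{t-d}$, either by the maximality of $d$ or because $d=t$ and $h_0=1$. Hence $T_1\le\sqrt2\,\omega(d+1)h_{t-d}\le\sqrt2\,e_t$.

Next, $T_2\le\sqrt2\,\phi$ if $d\ge w/2$, and $T_2\le\sqrt2\,T_1$ otherwise.

Finally, for $k\le d$ we have $\lambda^2(h_{t+1-k}/\lambda)^q\le h_{t+1-k}^2\le e_t^2/\omega(k)^2$. Therefore
$$
T_3^2\le\frac{e_t^2}{d^2b}\sum_{k=1}^d\frac{nk}{w+1-k}\le e_t^2\,\frac wd\sum_{k=1}^d\frac1{w+1-k}\le e_t^2(1+\ln w),
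$$
where the last step uses that the summands increase with $k$.

In both cases the scale is at most $C\mathsf Le_t$. There are at most $Cw\phi^{-q}$ choices of lap, cube and coordinate. By a union bound, with probability at least $1-\phi^2$ all coefficient errors are at most $C\mathsf L^{3/2}e_t$. Summing over at most $C\mathsf L$ generations and using (2) bounds the gradient error by $C\mathsf L^{5/2}e_t$. This constant does not depend on $C_1$, so the bound is at most $\Lambda e_t/4$ when $C_1$ is large. ∎

## Appendix B: Proof of Lemma 3

Put $\gamma=\Lambda N^{-2/q}$. The hypothesis on $N$ ensures $N\ge(2\Lambda)^q$, so $\gamma\le N^{-1/q}/2$. We have $h_1\le\gamma$ and $h_{t+1}=\gamma e_t$.

Unroll the maxima in (3). Every branch that ends at $\phi$ contributes at most $\phi$ to $e_{wK}$. Every other branch is a path from index $1-o$ to index $wK+1$, where $o\in\{0,1\}$. It has $J$ unit steps of weight $b^{-1/q}$, and $M$ steps of lengths $d_1\ge\dots\ge d_M$ with weights $\omega(d_i)$. With $S=J+M$, its contribution is at most
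$$
V=\gamma^{S-o}\,b^{-J/q}\prod_{i=1}^M\omega(d_i),\qquad\text{where}\quad J+\sum_id_i=wK+o .
$$

*Case $M\le K$.* Let $y=\sum_i(w-d_i)$, so that $J=w(K-M)+o+y$. Since $d(w+1-d)\ge w$,
$$
\omega(d)\le\frac{w+1-d}{\sqrt{nw}}\le\frac{2^{w-d}}{\sqrt{nw}} .
$$
It follows that
$$
V\le(2\gamma)^y\Big(\frac{\gamma}{\sqrt{nw}}\Big)^M\big(\gamma b^{-1/q}\big)^{w(K-M)}\le\max\Big\{\Big(\frac{\gamma}{\sqrt{nw}}\Big)^K,\ \big(\gamma b^{-1/q}\big)^{wK}\Big\}.
$$
The first entry is at most $\Lambda^K\Psi$. If $w<q$, the second is at most $C\Lambda^{qK}\phi^{2wK/q}$. If $w\ge q$, it is at most $2^{-w}/(Nb)\le\phi$.

*Case $M>K$.* Let $d=d_{K+1}$. For $i\le K$,
$$
w-d_i\le wK-\sum_{k\le K}d_k\le J+\sum_{k>K}d_k\le(S-1)d .
$$
Hence $w+1-d_i\le Sd$ and $w\le Sd_i$, so $\omega(d_i)^2\le S^2d/(nw)$. Also $\omega(d)^2\le w/(nd)$, and all remaining weights are at most $1$. Therefore
$$
V\le\gamma^{S-1}S^Kn^{-(K+1)/2}(d/w)^{(K-1)/2}\le C\gamma^Kn^{-(K+1)/2}\le C\Lambda^K\Psi,
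$$
because $S-1\ge K$ and $\gamma\le1/2$.

The lemma follows from $r_{wK+1}=\Lambda e_{wK}$. ∎

## Appendix C: Proof of Lemma 4

Let $\zeta=1/(16q(s+1))$. Choose a smooth function $\chi$ supported in $(0,1)^q$ and equal to $1$ on $[\zeta,1-\zeta]^q$. Let $z_0(x)=\frac14\|x\|^2$ on $\mathbb B$ and $z_0(x)=\frac12\|x\|-\frac14$ elsewhere. Let $o_v$ be the lowest corner of the cube $v$. All $m$ records of agent $i$ are equal to
$$
z_0(x)-\frac{3\kappa}{2}\sum_{\ell=0}^s\ \sum_{v\subset\mathbb B}H_\ell\,\big\langle S_I(v),x-o_v\big\rangle\,\chi\Big(\frac{x-o_v}{H_\ell}\Big).
$$
Here $v$ ranges over level-$\ell$ cubes and $I$ is the level-$\ell$ team of agent $i$. A level is omitted if the agent has no team there.

At any point, at most one term per level is nonzero. The perturbation of $z_0$ is supported in $\mathbb B$, and its gradient and Hessian have norm at most $C\kappa$. Choose $\kappa\le\zeta/2$ so that these norms are at most $1/2$. Then Assumption 1 holds.

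The shift of level $\ell$ is independent of $x_\ell$. So with probability at least $1-4q\zeta(s+1)=3/4$, every $x_\ell$ is at distance at least $2\zeta H_\ell$ from the faces of $v_\ell$.

By (5) and (6), $\|x_{s+1}-x_\ell\|_\infty\le2\kappa H_\ell\le\zeta H_\ell$. Also $\|x_\ell\|_\infty\le H_0$, so $v_\ell\subset\mathbb B$. On the event above, $x_{s+1}$ thus lies in the region of each $v_\ell$ where the cutoff equals $1$. Hence
$$
\nabla F(x_{s+1})=\frac32x_{s+1}-\frac{3\kappa}2\sum_{\ell=0}^sH_\ell\frac{g_\ell}n\sum_IS_I(v_\ell)=0. \qquad∎
$$

## Appendix D: Proof of Lemma 5

Given $Z_{<\ell}$, the level-$\ell$ teams and the set of remaining agents have independent data, so Lemma 1 applies to them. Ends of turns are bounded stopping times, because the transcript determines the next agent. We use two further facts.

- **(F1)** A law within TV distance $\eta$ of uniform gives mass at most $2\eta$ to the set where its density exceeds $2$. Indeed, at least half of that mass is excess over the uniform law.
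- **(F2)** If $a$ independent random vectors in $\mathbb R^q$ have densities at most $4$, their sum has density at most $4(\mathrm e/a)^{q/2}$. This follows from the inequality $M(\sum_k Y_k)^{-2/q}\ge\mathrm e^{-1}\sum_k M(Y_k)^{-2/q}$ for independent vectors [16], where $M$ is the essential supremum of the density.

*Step 1: few cubes are announced.* Fix a level $\ell\ge1$. Let $Y_I$ be the table of level-$\ell$ shares of team $I$ for cubes inside $\mathbb B$; other cubes are never announced. Let $\mathcal K_I$ be the KL divergence of the posterior of $Y_I$, given $(\Pi,Z_{<\ell})$, from its prior. Let $A_I$ be the number of level-$\ell$ cubes that $I$ announces.

The prior is a product. By superadditivity of KL and Pinsker's inequality, $\mathcal K_I$ is at least twice the sum over $v$ of the squared TV distances of the final posteriors from uniform. Each squared distance is a submartingale in $t$. Moreover, whether $I\in U$ is known once $I$ has been activated. Optional stopping at the announcement times gives
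$$
2\eta^2\,\mathbb E[\mathbf 1_{I\in U}A_I]\le\mathbb E[\mathbf 1_{I\in U}\mathcal K_I].
$$

If $U$ contains all teams, Lemma 1 and the joint convexity of KL give $\mathbb E\mathcal K_I\le gN^2$.

Otherwise $g=1$. Let $R_I$ be the ratio of posterior to prior density at the true $Y_I$. Lemma 1 and the joint convexity of $(P,P')\mapsto\exp D_2(P\|P')$ give $\mathbb ER_I\le\exp(2N^2)$. With $\pi_I=\mathbf P(I\in U)$, Jensen's inequality yields
$$
\mathbb E[\mathbf 1_{I\in U}\mathcal K_I]=\mathbb E[\mathbf 1_{I\in U}\ln R_I]\le\pi_I\big(2N^2+\ln(1/\pi_I)\big).
$$
Since $\sum_I\pi_I=u$, concavity gives $\sum_I\pi_I\ln(1/\pi_I)\le u\ln n\le uN^2$. In both cases,
$$
\mathbb E\sum_{I\in U}A_I\le\frac{3ugN^2}{2\eta^2}. \tag{9}
$$

*Step 2: unexposed teams hide the next point.* Let $t$ be the end of a turn of a team $I$ of level $\ell+1$. Let $\mathcal F_t$ be generated by $\Pi_t$, $Z_{<\ell}$ and the level-$\ell$ shares held by the members of $I$. By Lemma 1, the announcements of $I$ at level $\ell+1$ up to time $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the shares $S_{I'}(v_\ell)$ of the level-$\ell$ teams $I'$ disjoint from $I$ are independent, with laws $P_{I',v_\ell,t}$.

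Call such a team *flat* if its law is within $\eta$ of uniform and has density at most $2$ at the true share. None of these teams is in the middle of a turn, so every unexposed one is flat. By (F1), each team has conditional probability either $0$ or at least $1/2$ of being flat.

Condition further on the set of flat teams and on the shares of the other teams. The flat shares are then independent, with densities at most $4$. Let $\mathcal A$ be the event that at least $a_\ell$ of the teams $I'$ are unexposed at level $\ell$. By (F2) and (6), every $\mathcal F_t$-measurable cube $Q$ of side $H$ satisfies
$$
\mathbf P\big(\{x_{\ell+1}\in Q\}\cap\mathcal A\mid\mathcal F_t\big)\le4\Big(\frac{\sqrt{\mathrm e}\,Hn}{\kappa H_\ell\,g_\ell\sqrt{a_\ell}}\Big)^q. \tag{10}
$$
The same argument applies at termination, with $\ell=s$ and $I=\emptyset$.

*Step 3: proof of part 1.* A team of $U$ can be early at level $\ell+1$ in two ways.

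First, it may be exposed through the density condition while its posterior is within $\eta$ of uniform. By (F1), this has conditional probability at most $2\eta$ per turn.

Second, it may announce a cube containing $x_{\ell+1}$ while $\mathcal A$ holds. By (5) and (10), this has conditional probability at most $4(\sqrt{\mathrm e}\,c_0/\kappa)^q/(gN^2)$ per announcement.

Summing over turns and announcements and using (9), the expected number of early teams in $U$ is at most
$$
u\Big(2\eta(qK+1)+\frac{6}{\eta^2}\big(\sqrt{\mathrm e}\,c_0/\kappa\big)^q\Big).
$$
Choose $\eta$, and then $c_0$, small enough that this is at most $pu$.

*Step 4: proof of part 2.* Apply (10) at termination to the cube centered at $\hat x$ of side $H=cH_sg_s\sqrt{a_s}/n$. Choose $c$ so that the right side of (10) is at most $1/8$. By the hypothesis and Lemma 4, we have $\|\hat x-x^*\|\ge H/2$ with probability at least $\frac34-\frac18-\frac14=\frac38$. Expanding $H_s$ by (5) gives (7). ∎

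## References

[1] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin, "Walkman: A communication-efficient random-walk algorithm for decentralized optimization," *IEEE Trans. Signal Process.*, 2020.

[2] Y. Ye, H. Chen, M. Xiao, M. Skoglund and H. V. Poor, "Privacy-preserving incremental ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2020.

[3] L. Wang, L. Guo, S. Yang and X. Shi, "Differentially private decentralized optimization with relay communication," arXiv:2212.10859.

[4] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," *ICLR*, 2023.

[5] C. Gao, A. Lowy, X. Zhou and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690.

[6] A. Smith, A. Thakurta and J. Upadhyay, "Is interaction necessary for distributed private learning?" *IEEE Symp. Security and Privacy*, 2017.

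[7] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," *STOC*, 2020.

[8] S. Salgia, N. Pavlovic, Y. Chi and Q. Zhao, "Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization," arXiv:2501.03222.

[9] M. Joseph, J. Mao and A. Roth, "Exponential separations in local differential privacy," *SODA*, 2020.

[10] S. Salehkaleybar, A. Sharifnassab and S. J. Golestani, "One-shot federated learning: Theoretical limits and algorithms to achieve them," *J. Mach. Learn. Res.*, 2021.

[11] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[12] S. Guha and A. McGregor, "Stream order and order statistics: Quantile estimation in random-order streams," *SIAM J. Comput.*, 2009.

[13] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

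[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[16] S. G. Bobkov and G. P. Chistyakov, "Entropy power inequality for the Rényi entropy," *IEEE Trans. Inf. Theory*, 2015.
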